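# Inferring hidden states in real time on large networks: Exact error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the hidden nodes of a large linear Langevin network can be inferred when the estimate is due after a finite delay $\tau$. The hidden-hidden coupling matrix is assumed to have bounded norm, a limiting eigenvalue distribution and not too many small singular values. Gaussian couplings of any symmetry $-1<\eta\le1$ qualify. Let $\alpha$ be the ratio of observed to hidden nodes, small and fixed. For Gaussian hidden-to-observed couplings we prove that, in the thermodynamic limit, the optimal error is $\exp[2\Gamma(\alpha\tau)/\alpha]$ up to powers of $\alpha$. Here $\Gamma(T)$ is the maximum over the right half-plane of the Green potential of the unstable eigenvalues minus $T\,\mathrm{Re}\,z$. No hidden-to-observed couplings of bounded norm achieve a smaller exponent. We also find the spectrum of the posterior covariance on this exponential scale as $\alpha\to0$. For a stable Gaussian network driven through a fraction $\alpha$ of its nodes, we obtain the exponent of the control energy in closed form. It does not depend on the symmetry of the couplings.

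## I. Introduction

Measurements on a large dynamical network usually reach only a small part of it. Designing an experiment therefore requires knowing how the uncertainty about the hidden nodes depends on the number of observed ones.

Bravi, Opper and Sollich [1] addressed this question for linear Langevin dynamics with random couplings, following work on kinetic Ising models [2]. They derived an algebraic equation for the posterior power spectrum when both the past and the future of the observed trajectory are available. They also noted that the posterior variance can remain finite when the hidden dynamics is unstable. In forecasting and control, however, the future is unavailable. The relevant covariance then solves a Riccati equation with non-commuting random coefficients, and the equation of [1] does not give its trace.

We determine this error up to powers of $\alpha$, for every delay. For an unstable bulk it is exponentially large in $1/\alpha$ at zero delay, whereas the error with unlimited hindsight is at most a power of $1/\alpha$. The exponent solves an electrostatic problem: the unstable eigenvalues are charges and the imaginary axis is a grounded conductor.

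Earlier random matrix results concern Riccati recursions whose randomness is resampled at each step [3], or covariances of stable networks without observations [4]. The closest work is on the dual problem of control energy. Yan et al. [5] proposed, on the basis of approximations and simulations, that the largest energy grows exponentially with the number of nodes per driver. Exponential lower bounds follow from eigenvalue counts [6], logarithmic capacity [7] and rational approximation [8]. Upper bounds exponential in the controllability index are known under a robust coupling condition [9]. To our knowledge, matching exponents were not known for an extensive number of inputs or outputs, even for symmetric couplings.

Our lower bound develops the Poisson–Jensen constraints of feedback theory [10] and the use of Cauchy determinants in [8]. The upper bound needs a new construction. We use a small share of the observed nodes to decompose any vector into modes, by a variant of the Helffer–Sjöstrand formula [11]. This avoids the ill-conditioned eigenvectors of the network. A volume estimate for the remaining couplings then bounds the cost of each mode. The spectrum is described by a constrained equilibrium problem, of the kind known from rational approximation on discrete sets [12].

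Section II states the model and the results. Sections III and IV prove the lower and upper bounds, and Sec. V derives the spectrum. Section VI evaluates the exponents for Gaussian networks.

## II. Model and general expression for the error exponent

### A. Posterior covariance at finite delay

There are $N$ hidden variables $x$ and $M=\lfloor\alpha N\rfloor$ observed ones. Drift terms that depend only on observed variables are known and can be subtracted. The model of [1] then becomes
$$dx=Kx\,dt+dW,\qquad dy=Gx\,dt+dW', \tag{1}$$
with real matrices $K,G$ and independent standard Brownian motions $W,W'$. We call $G$ *Gaussian* if its entries are independent $\mathcal N(0,1/N)$ variables, independent of $K$.

A stationary filter exists when $\binom{z-K}{G}$ has rank $N$ for all $\mathrm{Re}\,z\ge0$. Its covariance $P$ is the symmetric solution of
$$KP+PK^T+1-PG^TGP=0 \tag{2}$$
for which $K-PG^TG$ is stable [13]. Let $P_\tau$ be the stationary covariance of $x(0)$ given the observations up to time $\tau\ge0$, with eigenvalues $p_1\ge\dots\ge p_N$. Then $P_0=P$, and $P_\tau$ decreases to the covariance studied in [1] as $\tau\to\infty$. The inference error is $N^{-1}\mathrm{Tr}\,P_\tau$.

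Write $\mathbb H=\{\mathrm{Re}\,z>0\}$. Let $H^2$ be the space of Laplace transforms of vector-valued functions in $L^2(0,\infty)$, with the $L^2$ norm. Set
$$A=K^T,\qquad B=G^T,\qquad \mathcal A(s)=[\,s-A,\ -B\,].$$
The duality between estimation and control (Appendix A) gives, for $l\in\mathbb C^N$,
$$l^*P_\tau l=\min\{\|v\|^2:\ v\in H^2,\ \mathcal A(s)v(s)=e^{-s\tau}l\}. \tag{3}$$
Other positive noise strengths, or another amplitude of $G$, only reweight the two blocks of $v$. They change $P_\tau$ by bounded factors and do not affect our results.

If $q=(l,u_0)\in\ker\mathcal A(z)$, then $\mathcal A(s)q=(s-z)l$. For $z\in\mathbb H$, the transform $v_q$ of $-q\,e^{z(t-\tau)}1_{0<t<\tau}$ therefore satisfies
$$\mathcal Av_q=(e^{-s\tau}-e^{-z\tau})\,l,\qquad \|v_q\|^2\le |q|^2/(2\,\mathrm{Re}\,z). \tag{4}$$

### B. Assumptions and results

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, all other parameters being fixed. Let $d_1(z)\le\dots\le d_N(z)$ be the singular values of $z-K$. The matrices $K$ may be random or deterministic. We assume that, for some constants $a>0$ and $b\ge2$:

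- **(A1)** $\|K\|\le b$ w.h.p.
- **(A2)** The empirical eigenvalue distribution $\mu_N$ of $K$ converges weakly in probability to a deterministic measure $\mu$.
- **(A3)** For each non-real $z$ and each $\beta\in(0,\frac12]$, w.h.p. $\prod_{k\le\beta N}d_k(z)\ge\beta^{a\beta N}$.

Throughout, $c$ denotes positive constants that depend only on $a,b$ and may change from line to line.

For $z,w\in\mathbb H$ let $g(z,w)=\ln|(z+\bar w)/(z-w)|$ be the Green function of $\mathbb H$. Set $g=0$ if either argument lies outside $\mathbb H$. Define
$$U_\rho(z)=\int g(z,w)\,d\rho(w),\qquad \Gamma(T)=\max_{\mathrm{Re}\,z\ge0}\,[\,U_\mu(z)-T\,\mathrm{Re}\,z\,]. \tag{5}$$

**Theorem 1 (inference error).** *Assume (A1)–(A3). There are $c,\alpha_0>0$, depending only on $a,b$, such that for each $\alpha\in(0,\alpha_0]$ and $\tau\ge0$ the following hold w.h.p.*

*(i) For every $G$ with $\|G\|\le b$ that admits a stationary filter, even one chosen with knowledge of $K$,*
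$$N^{-1}\mathrm{Tr}\,P_\tau\ge\alpha^{c}\,e^{2\Gamma(\alpha\tau)/\alpha}.$$
*(ii) For Gaussian $G$ a stationary filter exists, and*
$$N^{-1}\mathrm{Tr}\,P_\tau\le\|P_\tau\|\le\alpha^{-c}\,e^{2\Gamma(\alpha\tau)/\alpha}.$$

We have $\Gamma(0)>0$ exactly when $\mu(\mathbb H)>0$, and $\Gamma(T)\to0$ as $T\to\infty$. The exponential factor disappears exactly when
$$\tau\ge T_c/\alpha,\qquad T_c=\sup_{z\in\mathbb H}U_\mu(z)/\mathrm{Re}\,z. \tag{6}$$

To describe the spectrum, fix $T\ge0$. For $h>0$ consider the following problem over measures on $\mathbb H$:
$$\Psi(h)=\max_{0\le\nu\le\mu}\Big\{\int(U_\mu-T\,\mathrm{Re}\,z-h)\,d\nu-\frac12\iint g\,d\nu\,d\nu\Big\}. \tag{7}$$

**Theorem 2 (spectrum).** *Assume (A1)–(A3). Then (7) has a unique maximizer, whose mass we call $m(h)$. Let $G$ be Gaussian and $\tau=T/\alpha$. Given $h,\varepsilon>0$, for every sufficiently small $\alpha$ we have w.h.p.*
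$$\big|N^{-1}\#\{k:p_k>e^{2h/\alpha}\}-m(h)\big|\le\varepsilon .$$

### C. Consequences of the assumptions

Put $\Delta(z)=\sum_{k\le M}\ln(1+b^2/d_k(z)^2)$. This bounds $\ln\det(1+XX^*)$ whenever $X=G'(z-K)^{-1}$, where $G'$ has at most $M$ rows and $\|G'\|\le b$. Let $\bar\Delta(z)$ be the Poisson integral at $z\in\mathbb H$ of the boundary values $\Delta(i\omega)$.

**Lemma 1.** *(a) The potentials $U_\rho$, $0\le\rho\le\mu$, are uniformly bounded and uniformly Hölder continuous. They vanish on the imaginary axis and at infinity.*

*(b) If $0\le\rho_N\le\mu_N$ and $\rho_N\to\rho$ weakly in probability, then $U_{\rho_N}(z)\to U_\rho(z)$ in probability for each non-real $z\in\mathbb H$.*

*(c) Let $\alpha\le\frac12$. For each non-real $z$, w.h.p. $\Delta(z)\le cM\ln(1/\alpha)$. The same bound holds for $\bar\Delta(z)$ at each $z\in\mathbb H$.*

*Proof.* By Weyl's inequality, the product of the distances from $z$ to the $r$ nearest eigenvalues is at least $d_1\cdots d_r$. So by (A3), w.h.p. at most $\beta N$ eigenvalues lie within distance $\beta^{2a}$ of $z$. Their contribution to $U_{\mu_N}(z)$ is $O(\beta\ln(1/\beta))$.

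The first fact shows that a disc of radius $t$ has $\mu$-measure at most $ct^{1/2a}$. Since $\mu$ has compact support, this gives (a). The second fact allows us to truncate the singularity of $g$, which gives (b).

For $|z|\ge b+1$ we have $\Delta(z)\le cM$. For other non-real $z$, the bound on $\Delta$ is immediate from (A3). By Fubini's theorem, it holds on the imaginary axis outside a set whose length tends to zero in probability. That set contributes $o(N)$ to $\bar\Delta(z)$, because for $|\omega|\le b+1$
$$N^{-1}\Delta(i\omega)\le c+2\int\big|\ln|i\omega-w|\big|\,d\mu_N(w),$$
and the right side is bounded in $L^2(d\omega)$. ∎

By the maximum principle, a positive maximum of $U_\rho-T\,\mathrm{Re}\,z$ over $\mathbb H$ is attained on the support of $\rho$. We use this several times.

## III. Lower bound by Cauchy determinants

**Proposition 1.** *Fix distinct non-real $z_1,\dots,z_n$ with $|z_i|\le b+1$ and $\mathrm{Re}\,z_i\ge x_0$, where $0<x_0\le1$ and $n\le1/\alpha$. W.h.p., for all $G$ as in Theorem 1(i),*
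$$\sum_{k\le nM}\ln(1+p_k)\ge2\sum_i\big[NU_{\mu_N}(z_i)-M\tau\,\mathrm{Re}\,z_i\big]-M\sum_{i\ne j}g(z_i,z_j)-cnM\ln\frac1{\alpha x_0}. \tag{8}$$

*Proof.* Let $R(z)=(z-K)^{-1}$ and $L(z)=1+GR(z)PG^T$. Expanding the product and using (2) gives the return difference identity
$$L(z)L(w)^*=1+GR(z)\,[\,1+(z+\bar w)P\,]\,R(w)^*G^T. \tag{9}$$

The rational function $\det L(z)=\det(z-K+PG^TG)/\det(z-K)$ has no zeros in $\mathbb H$ and tends to one at infinity. By (9) its modulus is at least one on the imaginary axis. Multiplying by the Blaschke product of its poles in $\mathbb H$ and applying the minimum principle gives
$$\ln|\det L(z)|\ge NU_{\mu_N}(z). \tag{10}$$

Consider the $nM\times nM$ matrix with blocks
$$\mathbf L_{ij}=e^{-(z_i+\bar z_j)\tau}\,\frac{L(z_i)L(z_j)^*}{z_i+\bar z_j}.$$
Cauchy's determinant formula gives
$$\ln\det\mathbf L=2\sum_i\big[\ln|\det L(z_i)|-M\tau\,\mathrm{Re}\,z_i\big]-M\sum_{i\ne j}g(z_i,z_j)-M\sum_i\ln(2\,\mathrm{Re}\,z_i). \tag{11}$$

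We now bound this determinant from above. For $u=(u_1,\dots,u_n)$, put $l_i=R(z_i)^*G^Tu_i$ and $q_i=(l_i,u_i)\in\ker\mathcal A(\bar z_i)$. By (9),
$$u^*\mathbf Lu\le\Big|P^{1/2}\sum_ie^{-\bar z_i\tau}l_i\Big|^2+\frac n{2x_0}\sum_i|q_i|^2 .$$
Subtract $\sum_iv_{q_i}$ from the minimizer in (3) for $l=\sum_il_i$. By (4), the result is admissible in (3) at zero delay for the vector $\sum_ie^{-\bar z_i\tau}l_i$. Hence
$$u^*\mathbf Lu\le2\Big|P_\tau^{1/2}\sum_il_i\Big|^2+\frac{2n}{x_0}\sum_i|q_i|^2 .$$

As a form in unconstrained $(q_1,\dots,q_n)$, the right side has largest eigenvalues $2n(p_k+1/x_0)$. The map $u\mapsto(q_i)$ has Gram determinant at most $\exp\sum_i\Delta(z_i)$. Therefore
$$\ln\det\mathbf L\le\sum_i\Delta(z_i)+\sum_{k\le nM}\ln[2n(p_k+1/x_0)].$$
Combining this with (10), (11) and Lemma 1(c) proves (8). ∎

*Proof of Theorem 1(i).* We always have $P_\tau\ge1/c$ (Appendix A), which settles the case $\Gamma(\alpha\tau)\le\alpha$.

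Otherwise choose a maximizer $z$ in (5) with $|z|\le b$. Since $U_\mu(z)>\alpha$, Hölder continuity gives $\mathrm{Re}\,z\ge\alpha^c$. If $z$ is real, move it off the real axis by an arbitrarily small amount. Apply (8) with $n=1$, Lemma 1(b) and concavity of the logarithm. This gives
$$1+M^{-1}\mathrm{Tr}\,P_\tau\ge\alpha^ce^{2\Gamma(\alpha\tau)/\alpha}.$$
The term $1$ is absorbed using $P_\tau\ge1/c$. ∎

## IV. Upper bound by random observations

Theorem 1(ii) is the case $\nu=0$ of the next statement. The general case bounds the error that remains after a prescribed part of the spectrum has been discarded.

**Proposition 2.** *Let $G$ be Gaussian, $\alpha\le\alpha_0$, and let $\nu\le\mu$ be a measure on $\mathbb H$. There are integers $k=k_N$, with $k/N\to\nu(\mathbb H)$ in probability and $k=0$ if $\nu=0$, such that w.h.p. the stationary filter exists and*
$$p_{k+1}\le\alpha^{-c}\exp\Big(\frac2\alpha\max_{\mathrm{Re}\,z\ge0}[\,U_{\mu-\nu}(z)-\alpha\tau\,\mathrm{Re}\,z\,]\Big).$$

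Here $p_{N+1}=0$. The proof occupies the rest of this section.

### A. Decomposition into modes

Split $B=[B_1,B_2]$, with $M_1=\lfloor\alpha^2N\rfloor$ and $M_2=M-M_1$ columns. For small $\alpha$ and large $N$ we have $N/M_2\le1/\alpha+2$. Setting $B_1$ aside will therefore cost only a constant factor.

The singular values of an $n\times r$ standard Gaussian matrix, $r\le n$, lie in $[\sqrt n-\sqrt r-t,\ \sqrt n+\sqrt r+t]$ with probability at least $1-2e^{-t^2/2}$ [14]. Thus w.h.p. those of $B$, and hence of $B_1$ and $B_2$, lie in $[\frac12,2]$. Put $\mathcal A_1(z)=[z-A,-B_1]$.

**Lemma 2.** *There is $\kappa=\alpha^c$ such that w.h.p. $\mathcal A_1(z)\mathcal A_1(z)^*\ge\kappa^2$ for all $z\in\mathbb C$. In particular, the stationary filter exists.*

*Proof.* Fix a non-real $z$. Let $V$ be spanned by the $\lfloor\alpha^2N/8\rfloor$ lowest right singular vectors of $(z-A)^*$. By (A3), the other singular values are at least $\alpha^c$.

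The space $V$ is independent of $B_1$. It lies in the complexification of a real space of dimension at most $\alpha^2N/4$. Hence w.h.p. $|B_1^Tf|\ge\alpha|f|/3$ on $V$.

Write a unit vector as $f=f_1+f_2$ with $f_1\in V$ and $f_2\perp V$. If $|f_2|\ge\alpha/12$, then $|(z-A)^*f|\ge\alpha^{c}$. Otherwise $|B_1^Tf|\ge\alpha/4-\alpha/6$. This proves the bound at $z$.

The least singular value of $\mathcal A_1(z)$ is 1-Lipschitz in $z$ and is at least one for $|z|\ge b+1$. A finite net, independent of $N$, completes the proof. ∎

Define the space of modes at $z$ by
$$\mathcal L_z=\{l:(z-A)l\in\mathrm{ran}\,B_1\}.$$
It has dimension $M_1$ and does not depend on $B_2$. For $|z|\le b+2$, each $l\in\mathcal L_z$ extends to a vector $q=(l,u_0,0)\in\ker\mathcal A(z)$ with $|q|\le c|l|$.

**Lemma 3.** *W.h.p. every $l\in\mathbb C^N$ has a representation*
$$l=\int_{|z|\le b+2}l_z\,d^2z,\qquad l_z\in\mathcal L_z,\qquad|l_z|\le c\kappa^{-2}|l|.$$

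*Proof.* Let $\chi$ be a fixed smooth function equal to one for $|z|\le b+1$ and zero for $|z|\ge b+2$. Set
$$Y(z)=\chi\,\mathcal A_1^*(\mathcal A_1\mathcal A_1^*)^{-1}+(1-\chi)\binom{(z-A)^{-1}}{0}.$$
Then $\mathcal A_1Y=1$, and Lemma 2 gives $\|\bar\partial Y\|\le c\kappa^{-2}$. Since $\mathcal A_1$ is holomorphic, $\mathcal A_1\bar\partial Y=0$. If $Y_1$ is the upper block of $Y$, the range of $\bar\partial Y_1(z)$ therefore lies in $\mathcal L_z$. Stokes' theorem gives
$$\frac1\pi\int\bar\partial Y_1\,d^2z=\frac1{2\pi i}\oint_{|z|=b+2}(z-A)^{-1}dz=1.$$
Take $l_z=\pi^{-1}\bar\partial Y_1(z)\,l$. ∎

### B. Controls that do not excite the unstable modes

Select $k$ eigenvalues of $K$, as a function of $K$ alone, whose counting measure divided by $N$ is a measure $\nu_N$ converging to $\nu$. This is possible because $\nu\le\mu$: select the appropriate number in each cell of a slowly refining partition. Select none if $\nu=0$. Schur's theorem provides a $k$-dimensional $A$-invariant space $\mathcal U$ with these eigenvalues.

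**Lemma 4.** *Let $B'$ be any $N\times M_2$ matrix with $\|B'\|\le2$. There is an $M_2\times M_2$ rational matrix $\Theta$, bounded and analytic in $\mathbb H$, such that*
$$\ln|\det\Theta(z)|\ge-NU_{\mu_N-\nu_N}(z)-\tfrac12\bar\Delta(z). \tag{12}$$
*Moreover, for every $f\in H^2$ there are $\xi\in H^2$ and $w\in\mathcal U$ with*
$$(s-A)\xi-B'\Theta f=w,\qquad\|\xi\|^2+\|\Theta f\|^2\le\|f\|^2. \tag{13}$$

*Proof.* Let $\Pi$ project orthogonally onto $\mathcal U^\perp$, and let $A'$ be the compression of $A$ to that space. Invariance gives $\Pi(s-A)^{-1}=(s-A')^{-1}\Pi$. Choose a basis in which $A'$ is upper triangular, with diagonal entries $\lambda_i$.

Starting from $\Theta_1=1$, we remove the poles in $\mathbb H$ of $(s-A')^{-1}\Pi B'\Theta_1$, from the last row upwards. If the rows below row $i$ are analytic in $\mathbb H$, then row $i$ equals $r(s)/(s-\lambda_i)$ with $r$ analytic there. If $\lambda_i\in\mathbb H$, choose a rank-one orthogonal projection $E$ with $r(\lambda_i)E=r(\lambda_i)$. Multiply $\Theta_1$ on the right by
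$$1-E+\frac{s-\lambda_i}{s+\bar\lambda_i}\,E.$$
This removes the pole. The final $\Theta_1$ is unitary on the imaginary axis, and $\ln|\det\Theta_1|=-NU_{\mu_N-\nu_N}$ in $\mathbb H$.

Let $F=\binom{(s-A)^{-1}B'}{1}\Theta_1$. On the axis, $(F^*F)^{-1}$ is rational, bounded, and positive definite except at finitely many points. By Youla's factorization theorem [15], such a matrix equals $\Theta_2\Theta_2^*$ on the axis, with $\Theta_2$ rational, and analytic and invertible in $\mathbb H$. Set $\Theta=\Theta_1\Theta_2$.

The function $\ln|\det\Theta_2|$ is the Poisson integral of its boundary values. These are at least $-\Delta(i\omega)/2$, which proves (12).

The matrix $F\Theta_2$ is an isometry on the axis. Thus $\tilde\xi=(s-A)^{-1}B'\Theta f$ is square integrable there, and $\|\tilde\xi\|^2+\|\Theta f\|^2=\|f\|^2$. By construction, $\Pi\tilde\xi\in H^2$.

In the time domain, $\tilde\xi$ is a square integrable solution of $\dot\xi=A\xi+B'u$ on the whole line, where $u$ has transform $\Theta f$. It lies in $\mathcal U$ for $t\le0$. Its restriction to $t\ge0$ satisfies (13), with $w$ its value at time zero. ∎

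### C. Cost of a single mode

Define the seminorm
$$[l]=\min\{\|v\|:\ v\in H^2,\ \mathcal Av=e^{-s\tau}l+w\ \text{ for some }w\in\mathcal U\},$$
and let $S=\max_{|l|=1}[l]$. For fixed $(l,w)$, the solution of least norm is linear in the data, say $v=V_1l+V_2w$. By (3), $P_\tau=V_1^*V_1$. Minimizing over $w$ projects out $V_2\mathcal U$, which has dimension at most $k$. Hence
$$p_{k+1}\le S^2. \tag{14}$$

**Lemma 5.** *Fix $z=x+iy$ with $x>0$, $y\ne0$ and $|z|\le b+2$. W.h.p. every unit vector $l\in\mathcal L_z$ satisfies*
$$[l]\le\frac{\alpha^{-c}}{\sqrt x\,|y|}\Big(1+e^{U_{\mu-\nu}(z)/\alpha-\tau x}\Big). \tag{15}$$

*Proof.* Condition on $K$ and $B_1$. First take a unit vector $l\in\mathcal L_z$ with $|l^Tl|\le\frac12$. After a change of phase, $l=a_1e_1+ia_2e_2$, with real orthonormal $e_1,e_2$ and $\frac12\le a_2\le a_1\le1$. Decompose
$$B_2=B'+l\gamma^T+\bar l\bar\gamma^T,\qquad B'=(1-e_1e_1^T-e_2e_2^T)B_2,\qquad\gamma=\frac{B_2^Te_1}{2a_1}-i\,\frac{B_2^Te_2}{2a_2}.$$
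The vector $\gamma$ is independent of $B'$, and its density on $\mathbb C^{M_2}$ is at most $(2N/\pi)^{M_2}$. On the event $\|B_2\|\le2$ we have $\|B'\|\le2$ and $|\gamma|\le4$.

*Volume estimate.* Condition on $B'$ with $\|B'\|\le2$, and take $\Theta$ from Lemma 4. The inequality
$$|\Theta(z)^T\gamma|\ge\alpha\,|\det\Theta(z)|^{1/M_2} \tag{16}$$
fails only on an ellipsoid of volume $(\pi\alpha^2)^{M_2}/M_2!$. Its failure probability is therefore at most
$$(2e\alpha^2N/M_2)^{M_2}\le(12\alpha)^{M_2}.$$

*Construction of a control.* Choose a unit vector $f_0$ with $|\gamma^T\Theta(z)f_0|=|\Theta(z)^T\gamma|$. Put
$$f(s)=\frac{s-\bar z}{(s+z)(s+\bar z)}\,f_0,\qquad u=\Theta f,\qquad\phi=\gamma^Tu,\qquad\psi=\bar\gamma^Tu.$$
Then
$$\|f\|^2=\frac1{2x},\qquad\psi(\bar z)=0,\qquad|\phi(z)|=\frac{|y|}{2x|z|}\,|\Theta(z)^T\gamma|.$$
With $\xi,w$ from (13), we have $\mathcal A\,(\xi,0,u)=w-l\phi-\bar l\psi$.

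Let $q\in\ker\mathcal A(z)$ extend $l$ as in Sec. IV A. Since $A$ and $B$ are real, $\bar q\in\ker\mathcal A(\bar z)$. The function
$$v=(\xi,0,u)+q\,\frac{\phi(s)-\phi(z)}{s-z}+\bar q\,\frac{\psi(s)}{s-\bar z}$$
belongs to $H^2$, has norm at most $cx^{-3/2}$, and satisfies $\mathcal Av=w-\phi(z)l$. By (4), $v_q-e^{-z\tau}v/\phi(z)$ is admissible in the definition of $[l]$. Thus
$$[l]\le\frac c{\sqrt x}\Big(1+\frac{e^{-\tau x}}{|y|\,|\Theta(z)^T\gamma|}\Big).$$
Now insert (16) and (12). Lemma 1 and $N/M_2\le1/\alpha+2$ give (15) for this $l$. Apart from (16), the events used do not depend on $l$.

*Extension to all of $\mathcal L_z$.* Take a $\frac12$-net of the unit sphere of $\mathcal L_z$ with at most $25^{M_1}$ points. For each net point $l$, choose a unit vector $l'\in\mathcal L_z$ with $l^*l'=l^Tl'=l'^Tl'=0$. This is possible when $M_1\ge4$.

The unit vectors $l_\pm=(l\pm l')/\sqrt2$ satisfy $|l_\pm^Tl_\pm|\le\frac12$. The probability that (16) fails for any of them is at most $2\cdot25^{M_1}(12\alpha)^{M_2}$, which tends to zero for small $\alpha$. Finally $l=(l_++l_-)/\sqrt2$, and the maximum of a seminorm on the sphere is at most twice its maximum on the net. ∎

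### D. Summing over modes

For $\mathrm{Re}\,z<0$ and $l\in\mathcal L_z$, the control $e^{-s\tau}q/(s-z)$ gives $[l]\le c|l|/\sqrt{|\mathrm{Re}\,z|}$.

Remove from the disc $|z|\le b+2$ the strips $|\mathrm{Re}\,z|<\kappa^3$ and $|\mathrm{Im}\,z|<\kappa^3$, and the points of $\mathbb H$ where (15) fails. By Fubini's theorem, the removed set has area at most $c\kappa^3$ w.h.p. On it we use only $[l_z]\le S|l_z|$. Lemma 3 then gives
$$S\le c\kappa S+\alpha^{-c}\exp\Big(\frac1\alpha\max_{\mathrm{Re}\,z\ge0}[\,U_{\mu-\nu}(z)-\alpha\tau\,\mathrm{Re}\,z\,]\Big).$$
Here $S$ is finite because the stationary filter exists, and $c\kappa\le\frac12$ for small $\alpha$. Together with (14), this proves Proposition 2 and Theorem 1(ii). ∎

## V. Spectrum of the posterior covariance

We now prove Theorem 2.

*The equilibrium problem.* Identify $\nu$ with its density with respect to $\mu$ on $\mathbb H$. The admissible densities form a weakly compact convex subset of $L^2(\mu)$. The disc bound in the proof of Lemma 1 gives $g\in L^2(\mu\otimes\mu)$, so the functional in (7) is weakly continuous. It is strictly concave because nonzero signed measures of finite energy have positive Green energy [16]. Hence the maximizer $\nu_h$ exists and is unique.

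It follows that $\Psi$ is convex and differentiable, with $\Psi'=-m$. It vanishes for $h\ge\Gamma(T)$. Thus $m$ is continuous and non-increasing, and $\Psi(h)=\int_h^\infty m(t)\,dt$.

The first-order conditions on $\mathbb H$ are
$$U_{\mu-\nu_h}-T\,\mathrm{Re}\,z\ \begin{cases}\le h&(\mu-\nu_h)\text{-a.e.},\\ \ge h&\nu_h\text{-a.e.}\end{cases}$$
By continuity and the maximum principle, the first inequality holds throughout $\mathbb H$. The second confines $\nu_h$ to the compact subset $\{U_\mu\ge h\}$ of $\mathbb H$.

*Upper bound.* Let $m_N(h)$ be the fraction of eigenvalues of $P_\tau$ above $e^{2h/\alpha}$. Write $o(1)$ for errors that vanish in probability when first $N\to\infty$ and then $\alpha\to0$. Apply Proposition 2 to $\nu_{h'}$ with $h'<h$, and let $h'\uparrow h$. This gives
$$m_N(h)\le m(h)+o(1). \tag{17}$$
By monotonicity, (17) holds uniformly on compact subsets of $(0,\infty)$. Theorem 1(ii) also gives $m_N(\Gamma(T)+1)=0$.

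*Lower bound.* We may assume $m(h)>0$. Draw $n=\lfloor m(h)/\alpha\rfloor$ independent points from $\nu_h/m(h)$. The expectation of
$$\alpha\sum_i[\,U_\mu(z_i)-T\,\mathrm{Re}\,z_i-h\,]-\frac{\alpha^2}2\sum_{i\ne j}g(z_i,z_j)$$
is at least $\Psi(h)-c\alpha$. Fix a realization that attains this bound. Its points are distinct, and an arbitrarily small displacement makes them non-real.

Insert these points into (8), multiply by $\alpha/2N$, and subtract $hnM/N$. Using Lemma 1(b), we obtain
$$\int_h^\infty m_N(t)\,dt=\frac1N\sum_k\Big(\frac\alpha2\ln p_k-h\Big)_+\ge\int_h^\infty m(t)\,dt-o(1).$$
Bound the part of the left integral above $h+\varepsilon$ by (17). What remains shows that $\varepsilon\,m_N(h)\ge\int_h^{h+\varepsilon}m\,dt-o(1)$. Continuity of $m$ completes the proof. ∎

## VI. Gaussian hidden-hidden couplings of arbitrary symmetry

As in [1], take $K=-\lambda+J$, with $J$ centred Gaussian and
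$$\langle J_{ik}J_{mn}\rangle=\frac{j^2}N(\delta_{im}\delta_{kn}+\eta\,\delta_{in}\delta_{km}),\qquad j>0,\quad-1<\eta\le1.$$
For $|\eta|<1$, the measure $\mu$ is uniform on the ellipse with centre $-\lambda$ and semi-axes $j(1+\eta)$ and $j(1-\eta)$ [17]. For $\eta=1$ it is the semicircle law. The norm of $J$ is bounded w.h.p., and Appendix B verifies (A3). Both theorems therefore apply.

### A. Filtering error and critical delay

The vertical sections of the ellipse are symmetric intervals, and $g(z,w)$ decreases with $|\mathrm{Im}(z-w)|$. Hence $U_\mu(x+iy)\le U_\mu(x)$, and (5) reduces to a maximization over one real variable. The exponent $\Gamma(0)$ is positive exactly when $\delta=j(1+\eta)-\lambda>0$.

For $|\eta|<1$, the density of $\mu$ is $\rho_0=1/[\pi j^2(1-\eta^2)]$. The identity $\int_{\mathbb R}g(x,t+iy)\,dy=2\pi\min(x,t)$ gives
$$U_\mu(x)\le2\pi\rho_0\int_0^\delta\min(x,t)\,dt. \tag{18}$$
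So $T_c$ is finite, and a delay of order $1/\alpha$ removes the exponential error. For $\eta=1$ and $|\lambda|<2j$, the semicircle density is positive at the origin. Since $g(x,t)\ge2x/t$ for $t>x$, we then have $T_c=\infty$.

The two cases also differ at the onset of instability. For $|\eta|<1$, the unstable cap has width $\delta$ and height of order $\sqrt\delta$, so (18) is asymptotically sharp at $x=\delta$. For $\eta=1$ one rescales the edge of the semicircle. As $\delta\downarrow0$,
$$\Gamma(0)\sim\begin{cases}\dfrac{\delta^2}{j^2(1-\eta^2)},&|\eta|<1,\\[3mm]\dfrac1\pi\Big(\dfrac\delta j\Big)^{3/2}\displaystyle\max_{x>0}\int_0^1\sqrt{1-t}\;g(x,t)\,dt,&\eta=1.\end{cases}$$

As an example take $\lambda=\eta=0$ and $j=1$. The odd extension of $U_\mu$ solves $-\nabla^2U=2\,\mathrm{sign}(\mathrm{Re}\,z)$ in the unit disc and is harmonic outside it. Separation of variables gives
$$U_\mu(x)=-x^2+\frac4\pi\sum_{n\ \mathrm{odd}}\frac{(-1)^{(n+1)/2}x^n}{n^2(n-2)},\qquad0\le x\le1.$$
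Hence $T_c=4/\pi$, and numerically $\Gamma(0)\approx0.449$. The real-time error grows roughly as $e^{0.90/\alpha}$. After a delay $4/(\pi\alpha)$ it is at most a power of $1/\alpha$.

### B. Control energy of stable networks

Now let $\lambda>j(1+\eta)$, and drive the stable network $\dot x=Kx+Du$ through $M$ of its nodes. The columns of $D$ are coordinate vectors. With no limit on the duration, the least energy $\int|u|^2dt$ needed to reach $l$ from rest is $l^T\mathcal W^{-1}l$, where
$$\mathcal W=\int_0^\infty e^{Kt}DD^Te^{K^Tt}dt.$$

**Corollary.** *Let $\sinh\theta=\lambda/j$, and choose the driven nodes independently of $J$. For each sufficiently small $\alpha$, w.h.p.*
$$\alpha^{c}\,e^{\mathcal E/\alpha}\le N^{-1}\mathrm{Tr}\,\mathcal W^{-1}\le\|\mathcal W^{-1}\|\le\alpha^{-c}\,e^{\mathcal E/\alpha},\qquad\mathcal E=2\theta+1-e^{-2\theta}.$$
*The lower bound holds simultaneously for all choices of $M$ nodes, with the trace read as infinite if $\mathcal W$ is singular. For the independent choice, the spectrum of $\mathcal W^{-1}$ obeys Theorem 2 with $T=0$ and $\mu$ reflected in the imaginary axis.*

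*Proof.* The matrix $\mathcal W^{-1}$ is the stabilizing solution of (2) for the pair $(-K^T,D^T)$, with the noise term $1$ omitted. Omitting it only removes a non-negative term from (9). Proposition 1 at $\tau=0$ therefore holds for $\mathcal W^{-1}$, uniformly in $D$.

By time reversal, $l^T\mathcal W^{-1}l$ is given by (3) for this pair at $\tau=0$, with only the control block of $v$ counted. Thus $\mathcal W^{-1}\le P$, where $P$ belongs to the same pair.

Since $J$ is orthogonally invariant, a fixed $D$ may be replaced by $B(B^TB)^{-1/2}$ with $B^T$ Gaussian. Replacing this matrix by $B$ changes $\mathcal W$ by at most a factor 4. So Proposition 2 applies too, and with it the proofs of both theorems.

It remains to compute $\Gamma(0)$ for the ellipse centred at $+\lambda$. The centred elliptic or semicircle law has logarithmic potential
$$\ln j-\frac12+\frac{t^2}{2j^2(1+\eta)}$$
at real points $t$ of its support. At the exterior point $j(\zeta+\eta/\zeta)$, $\zeta>1$, the potential is $\ln(j\zeta)+\eta/(2\zeta^2)$. For real $x$ in the support of the reflected $\mu$, it follows that
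$$U_\mu(x)=\ln\zeta+\frac\eta{2\zeta^2}+\frac12-\frac{(x-\lambda)^2}{2j^2(1+\eta)},\qquad x+\lambda=j(\zeta+\eta/\zeta).$$
The derivative $1/(j\zeta)-(x-\lambda)/[j^2(1+\eta)]$ is decreasing. It vanishes at $x-\lambda=j(1+\eta)/\zeta$, which lies in the support. There $2\lambda=j(\zeta-1/\zeta)$, so $\zeta=e^\theta$. Substitution gives $2\Gamma(0)=2\theta+1-e^{-2\theta}$. ∎

This proves the exponential law proposed in [5] for Gaussian networks, and identifies its constant.

## VII. Discussion and Conclusions

Under (A1)–(A3), the exponent of the inference error depends only on the limiting distribution of the unstable eigenvalues and on the scaled delay $\alpha\tau$. Eigenvectors, noise strengths and the amplitude of the observations affect only the prefactor. Random hidden-to-observed couplings attain the optimal exponent, so careful design at bounded strength gains at most a power of $\alpha$. An exponential gain requires observing more nodes or waiting longer.

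The results also qualify the finite posterior variance found in [1] for an unstable bulk. The real-time error is finite too, at every small fixed $\alpha$, but it is exponentially larger.

We have not determined the power of $\alpha$ in the prefactor. Our upper bound for driving individual nodes uses the orthogonal invariance of Gaussian networks, and for other networks it applies to Gaussian couplings $G$. Finally, (A3) excludes spectra with atoms, which occur in many sparse graphs. If such an atom is unstable and comes from an extensive eigenspace, a positive fraction of observed nodes is needed before a stationary filter exists at all.

## Appendix A: Estimation and control

We recall the standard derivation of (3) [13]. At $\tau=0$, the Riccati equation (2) identifies $l^TPl$ with the minimum of $\int_0^\infty(|\xi|^2+|u|^2)\,dt$ subject to $\dot\xi=A\xi+Bu$ and $\xi(0)=l$.

For $\tau>0$, condition on the observations before time zero, so that $x(0)$ has covariance $P$. Let $\dot\xi=A\xi+Bu$ on $[0,\tau)$ with $\xi(0)=0$. Differentiating $\xi(\tau-t)^Tx(t)$ along (1) gives
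$$l^Tx(0)+\int_0^\tau u(\tau-t)^Tdy=(l+\xi(\tau-))^Tx(0)+\int_0^\tau\xi(\tau-t)^TdW+\int_0^\tau u(\tau-t)^TdW'.$$
The optimal estimator is linear. Hence $l^TP_\tau l$ is the minimum over $u$ of the variance
$$\int_0^\tau(|\xi|^2+|u|^2)\,dt+\big|P^{1/2}(l+\xi(\tau-))\big|^2.$$
This is the cost of a trajectory that jumps by $l$ at time $\tau$ and then continues optimally. Taking Laplace transforms, with $v=(\xi,u)$, gives (3). For complex $l$, treat real and imaginary parts separately.

If $\|K\|,\|G\|\le b$, integrating $d|\xi|^2/dt$ on each side of the jump gives $|\xi(\tau\pm)|^2\le c\|v\|^2$. Thus $|l|^2\le c\|v\|^2$, that is, $P_\tau\ge1/c$.

## Appendix B: Small singular values

In this appendix constants depend on $j$ and $\eta$, but not on $z$.

For $\eta=1$, the $d_k(z)$ are the distances from $z$ to the eigenvalues, and are at least $|\mathrm{Im}\,z|>0$. The semicircle law has bounded density. Hence $N^{-1}\sum_{k\le\beta N}\ln d_k(z)$ converges in probability to a limit that is at least $\int_0^\beta\ln(t/c)\,dt$. This gives (A3).

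For $|\eta|<1$ we use distances between columns, as in proofs of the circular law [18]. Write $J=J_0+j\sqrt{(1-|\eta|)/N}\,Z$, where $Z$ has independent standard Gaussian entries and is independent of $J_0$. Condition on $J_0$ and put $X=z-K$.

The product $(d_1\cdots d_r)^{-2}$ is at most the sum of the principal $r\times r$ minors of $(X^*X)^{-1}$. For an index set $I$ of size $r$, add the columns in $I$ one at a time to the remaining columns. Let $t_{I,i}$ be the distance of the new column from the current span when that span has codimension $i$. By Jacobi's identity the minor equals $\prod_{i\le r}t_{I,i}^{-2}$. Taking fourth roots gives
$$(d_1\cdots d_r)^{-1/2}\le\sum_{|I|=r}\ \prod_{i\le r}t_{I,i}^{-1/2}.$$

If $\Pi$ is a complex orthogonal projection of rank $i$, then $\mathrm{Re}\,\Pi$ has trace $i$, rank at most $2i$ and eigenvalues in $[0,1]$. At least $i/2$ of its eigenvalues are therefore at least $\frac14$. Shifting a centred Gaussian vector only decreases the probability of a centred ball. So, conditionally on the earlier columns,
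$$\langle t_{I,i}^{-1/2}\rangle\le c\,(N/i)^{1/4}.$$
It follows that $\langle(d_1\cdots d_r)^{-1/2}\rangle\le(cN/r)^{5r/4}$. Markov's inequality with $r=\lfloor\beta N\rfloor$ proves (A3) for large enough $a$.
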